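# How Much Can a Second Graph Help? Optimal Row–Column Convex Penalties for Block Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-graph guided multi-task Lasso of Chen et al. estimates a $J\times K$ association matrix by fusing coefficients along a feature graph and a label graph. Its penalty is a sum of convex functions of single rows and single columns. We determine how well *any* nonnegative penalty of this form, vanishing at zero and fixed before the responses are seen, can estimate one block of associations. Let $J\ge K\ge8$, let the noise be Gaussian, and let the design be well conditioned on vectors with $O(\sqrt J)$ jumps, which permits $n\ll J$. Consider rectangular blocks of arbitrary amplitude whose sides and nonempty margins cover at least one eighth of their ranges. The smallest worst-case risk, for estimation plus prediction error, has exact order
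$$\frac{\sigma^2}{n}\,K\log\Big(1+\frac{\sqrt J}{K}\Big),$$
and the two-graph Lasso on two paths attains it. The best penalty on columns alone has risk of order $\sigma^2K\log J/n$. The label graph therefore gains only a constant factor when $K\le J^{1/2-\varepsilon}$.

## 1 Introduction

In eQTL mapping, the expression levels of $K$ genes are regressed on $J$ genetic variants using $n$ samples. Variants and genes both come with networks, and a subnetwork of variants may act on a subnetwork of genes. Such an association is a block in the coefficient matrix. Kim and Xing [2] fused coefficients along a graph on the traits. Chen et al. [1] added a graph on the variants, derived the limit law of the estimator for fixed $J$ and $K$, and deduced $\sqrt n$-consistency. They also suggested that other graphs and other penalty functions could be used.

When both graphs are paths, the penalty of [1] is two-dimensional total variation. For denoising a $J\times J$ image made of a few rectangles of bounded aspect ratio, Chatterjee and Goswami [3] showed that the ideally constrained estimator has worst-case total squared error $\sigma^2\sqrt J$, up to logarithms. Zhang [4] recently obtained upper and lower bounds for the penalized estimator that also match up to logarithms. Ortelli and van de Geer [5] reached a nearly parametric rate by penalizing mixed differences instead. In other problems, lower bounds are known for combinations of prescribed norms [6, 7], and for coordinate-separable penalties under a specially constructed design [8].

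The lower bounds in [3, 4] concern one penalty on one graph. They leave open whether better weights, additional edges or different convex functions would remove the polynomial loss. They also do not say how much the second graph contributes when $J$ and $K$ differ. We answer both questions for the whole class of convex row–column penalties, under Gaussian noise and a restricted conditioning assumption on the design.

Our main result is a worst-case lower bound for every penalty in this class. The penalty may use a different function on each row and each column, and it need not be symmetric, homogeneous or finite. For large blocks we prove a matching upper bound for the estimator of [1], at all aspect ratios and with no logarithmic gap. To our knowledge, no lower bound over this class was previously available.

Section 2 defines the model and the class of penalties. Section 3 states the finite-sample results, and Section 4 applies them to the limit law of [1]. Section 5 concludes. All proofs are in the appendix.

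## 2 Model

We observe
$$Y=XB+E,$$
where $X$ is a fixed $n\times J$ matrix, $B$ is $J\times K$ with $J\ge K$, and $E$ has independent $N(0,\sigma^2)$ entries. We write $\mathbf b_j$ for the rows of $B$, $\mathbf b^k$ for its columns, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a penalty $P$, let $\hat B$ be any measurable minimizer of $\|Y-XB\|^2+P(B)$.

The *two-graph penalty* of [1] is
$$\lambda\|B\|_1+\gamma_1\sum_{(m,l)\in E_1}w_{ml}\sum_j|b_{jm}-s_{ml}b_{jl}|+\gamma_2\sum_{(f,g)\in E_2}w_{fg}\sum_k|b_{fk}-s_{fg}b_{gk}|,\tag{1}$$
with nonnegative weights and tuning parameters, and with signs $s_{ml},s_{fg}=\pm1$. The *path penalty* is the case in which the graphs are the paths on $1,\dots,K$ and $1,\dots,J$ and all weights and signs equal 1.

We call $P$ a *row–column penalty* if
$$P(B)=\sum_{j=1}^J\phi_j(\mathbf b_j)+\sum_{k=1}^K\psi_k(\mathbf b^k),\tag{2}$$
where the $\phi_j$ and $\psi_k$ are lower semicontinuous convex functions with values in $[0,\infty]$ that vanish at 0. They may depend on $X$ and $\sigma$, but not on $Y$. This class contains (1) for every pair of graphs. It also contains the multi-task group Lasso, the tree-guided Lasso, Laplacian penalties, trend filtering along either graph, and their sums. If all $\phi_j=0$, we call $P$ a *column penalty*. The feature-graph guided Lasso is an example.

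An interval $S\subseteq\{1,\dots,J\}$ is a *$\delta$-interval* if $S$ and each nonempty component of its complement have at least $\delta J$ elements. We define $\delta$-intervals of $\{1,\dots,K\}$ in the same way, and put
$$\mathcal B_\delta=\{t\,\mathbf 1_S\mathbf 1_T^\top:\ t\in\mathbb R,\ S\text{ and }T\text{ are }\delta\text{-intervals}\}.$$
The loss and the worst-case risk, in units of $\sigma^2/n$, are
$$L=\frac{n\|\hat B-B\|^2+\|X(\hat B-B)\|^2}{\sigma^2},\qquad R_\delta(P)=\sup_{B\in\mathcal B_\delta}\mathbb E L.$$
We set $L=\infty$ when no minimizer exists.

A *jump* of a vector $v$ is an index $j$ with $v_j\ne v_{j+1}$. Fix $\kappa\ge1$. Our assumption on the design is the following.

**Condition D($s$).** Every $v\in\mathbb R^J$ with at most $s$ jumps satisfies
$$\kappa^{-1}\|v\|\le n^{-1/2}\|Xv\|\le\kappa\|v\|.$$

If $X^\top X/n$ has eigenvalues in $[\kappa^{-2},\kappa^2]$, the condition holds for all $s$, and the two terms of $L$ are comparable. For a standard Gaussian design, it holds with $\kappa=2$ and high probability once $n$ exceeds a constant times $s\log(eJ)$, by the usual union bound over subspaces [9].

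Throughout, $c,C,C'$ denote positive constants that depend at most on $\kappa$, and $\asymp$ means equality up to such constants. The rate that governs the problem is
$$\rho=K\log\Big(1+\frac{\sqrt{J/\delta}}{K}\Big).$$
It satisfies
$$\tfrac12\min\{K,\sqrt{J/\delta}\}\le\rho\le\sqrt{J/\delta}.\tag{3}$$

## 3 Finite-Sample Properties

### 3.1 Lower Bounds

**Theorem 3.1.** *Let $J\ge K\ge8$ and $1/K\le\delta\le1/8$, and assume D($s$) with $s\ge\log_2J$. Then every row–column penalty satisfies*
$$R_\delta(P)\ge c\rho,$$
*and every column penalty satisfies $R_\delta(P)\ge cK\log J$. For $\delta=1/8$, both bounds remain true when $S$ and $T$ are restricted to initial segments.*

The last statement extends the theorem beyond paths. Any connected graph can be numbered so that all initial segments are connected. Take any two connected prior networks numbered in this way, and suppose that D($s$) holds. Then every row–column penalty has risk at least $cK\log(1+\sqrt J/K)$ on some block that joins two connected subnetworks.

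Theorem 3.1 allows arbitrarily large amplitudes and fixes the penalty in advance. For penalties of the form (1), small amplitudes suffice. For the path penalty, the bound also covers cross-validation.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, let $t\ge\sigma\sqrt{\rho/n}$. There is a block $B=\pm t\mathbf 1_S\mathbf 1_T^\top\in\mathcal B_\delta$ with $\mathbb EL\ge c\rho$ in each of the following cases:*

*(a) $P$ is any fixed two-graph penalty;*

*(b) $\delta=1/8$, $P$ is the path penalty, and $\lambda,\gamma_1,\gamma_2\ge0$ are arbitrary functions of the data.*

### 3.2 Upper Bounds

**Theorem 3.3.** *Let $J\ge K\ge1$ and $0<\delta\le1$, and put $\bar\rho=\rho+\delta^{-1}\log^3(eK)$. There are constants $C,C'$ such that, under D($s$) with $s\ge C\bar\rho$, the path penalty with*
$$\lambda=0,\qquad\gamma_1=C'\sigma\sqrt{n\delta\bar\rho K/J},\qquad\gamma_2=C'\sigma\sqrt{n\delta\bar\rho J/K}$$
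*satisfies $R_\delta(P)\le C\bar\rho$.*

Combining the two theorems gives the optimal risk.

**Corollary 3.4.** *Under the assumptions of both theorems, the infimum of $R_\delta(P)$ over row–column penalties is $\asymp\rho$ whenever $\delta K\ge\log^6(eK)$. For $\delta=1/8$ and all $J\ge K\ge8$,*
$$\inf_{\text{row–column }P}R_\delta(P)\asymp K\log\Big(1+\frac{\sqrt J}K\Big),\qquad\inf_{\text{column }P}R_\delta(P)\asymp K\log J.$$

For $\delta=1/8$, a Gaussian design meets the assumptions with $n$ of order $\sqrt J\log J$. The corollary then gives three regimes. The constants in the first row also depend on $\varepsilon$.

| Number of labels | Best column penalty | Best row–column penalty |
|---|---|---|
| $K\le J^{1/2-\varepsilon}$ | $K\log J$ | $K\log J$ |
| $K\asymp\sqrt J$ | $K\log J$ | $K$ |
| $\sqrt J\le K\le J$ | $K\log J$ | $\sqrt J$ |

For comparison we record two bounds of a standard kind, based on Haar thresholding [10]. See also [5].

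**Proposition 3.5.** *Assume D($s$) with $s\ge C\log^3(eJ)$. There is a norm $P$ with $R_\delta(P)\le C\log^3(eJ)$ for all $\delta$. There is also a column penalty with $R_\delta(P)\le CK\log^2(eJ)$ for all $\delta$.*

The first bound shows that the polynomial loss in Theorem 3.1 comes from the form (2), since convexity alone does not force it. The second shows what happens when the blocks may be thin. At $\delta=1/K$, Theorem 3.1 gives $R_\delta(P)\ge cK$. Row penalties can then gain at most a factor $C\log^2(eJ)$, even when $K=J$.

## 4 Asymptotic Properties

Let $J$ and $K$ be fixed and let $X^\top X/n\to\Sigma$. Theorem 4.1 of [1] identifies the limit of $\sqrt n(\hat B-B)$ as the minimizer $\hat U$ of
$$V(U)=-2\langle U,W\rangle+\langle U,\Sigma U\rangle+P'(B;U).$$
Here $W$ has independent $N(0,\sigma^2\Sigma)$ columns, $P$ is the limit of the penalty divided by $\sqrt n$, and $P'$ is its directional derivative. The tuning in Corollary 4.2 of [1] gives $P=0$, so that $\mathbb E\|\hat U\|^2=\sigma^2K\operatorname{tr}\Sigma^{-1}$. For well-conditioned $\Sigma$ this is of order $\sigma^2JK$. The next result says how far it can be reduced.

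**Theorem 4.1.** *Let $J\ge K\ge8$, and let $\Sigma$ have eigenvalues in $[\kappa^{-2},\kappa^2]$. Then*
$$\inf_P\ \max_{B=\pm\mathbf 1_S\mathbf 1_T^\top\in\mathcal B_{1/8}}\mathbb E\|\hat U\|^2\ \asymp\ \sigma^2K\log\Big(1+\frac{\sqrt J}K\Big),$$
*where the infimum is over finite row–column penalties. A path penalty attains this order.*

## 5 Conclusions

For large interval blocks and designs satisfying Condition D, the estimator of [1] is optimal among convex row–column penalties up to a constant. No change of graphs, weights, signs or convex functions improves the order of its worst-case risk. The second graph gives a polynomial gain only when $K$ exceeds $\sqrt J$ polynomially.

The lower bounds treat the graphs as prior information. They do not cover a label graph estimated from the same responses, and they concern squared error rather than support recovery. For $1\le\delta K<\log^6(eK)$, our two bounds may differ by a factor of order $\log^3(eK)$.

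## References

[1] X Chen, X Shi, X Xu, Z Wang, R Mills, C Lee, and J Xu. A two-graph guided multi-task Lasso approach for eQTL mapping. *AISTATS*, 2012.

[2] S Kim and EP Xing. Statistical estimation of correlated genome associations to a quantitative trait network. *PLoS Genetics*, 2009.

[3] S Chatterjee and S Goswami. New risk bounds for 2D total variation denoising. *IEEE Transactions on Information Theory*, 2021. arXiv:1902.01215.

[4] T Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

[5] F Ortelli and S van de Geer. Adaptive rates for total variation image denoising. *JMLR*, 2020. arXiv:1911.07231.

[6] S Oymak, A Jalali, M Fazel, YC Eldar, and B Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 2015.

[7] M Kliesch, SJ Szarek, and P Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893, 2019.

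[8] Y Zhang, MJ Wainwright, and MI Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188, 2015.

[9] R Baraniuk, M Davenport, R DeVore, and M Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

[10] DL Donoho and IM Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

[11] PC Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[12] S Oymak and B Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 2016.

[13] S Boucheron, G Lugosi, and P Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] EJ Candès, J Romberg, and T Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.

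[15] PC Bellec, G Lecué, and AB Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 2018.

[16] D Needell and R Ward. Stable image reconstruction using total variation minimization. *SIAM Journal on Imaging Sciences*, 2013.

## Appendix: proofs

Put $A=X/\sqrt n$ and $G=E/\sigma$. Measure $B$ in units of $\sigma/\sqrt n$ and divide the objective by $2\sigma^2$. The error $\Delta=\hat B-B$ then minimizes
$$\tfrac12\|G-A\Delta\|^2+P(B+\Delta),$$
and $L=\|\Delta\|^2+\|A\Delta\|^2$. This rescaling preserves $\mathcal B_\delta$ and both classes of penalties. It divides a homogeneous penalty by $2\sigma\sqrt n$. The optimality condition is
$$A^\top(G-A\Delta)\in\partial P(B+\Delta).\tag{4}$$

Condition D($s$) applies, column by column, to any matrix whose columns have at most $s$ jumps. Index intervals are intervals of integers. We use two Gaussian facts [13]. A 1-Lipschitz function of $G$ has variance at most 1. If $\Pr(G\in\Omega)\ge1/2$, then $\Pr(\operatorname{dist}(G,\Omega)>y)\le e^{-y^2/2}$.

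### Proof of Theorem 3.1

We reduce the risk to a distance from a subdifferential, as in [12], and balance bias against unabsorbed noise, as in [11]. Perturbing a block along its boundary is also the mechanism behind the lower bound of [3]. The new step is an averaging argument. It bounds the cost of these perturbations, for an arbitrary penalty (2), by the bias at *other* blocks.

Define
$$d_P(B)=\operatorname{dist}\big(G,\{F:A^\top F\in\partial P(B)\}\big),$$
with value $\infty$ if the set is empty. Let $P^\infty(B)=\lim_{u\to\infty}P(uB)/u$. This limit is nondecreasing for each $\phi_j$ and $\psi_k$. Hence $P^\infty$ is a row–column penalty, and it is a column penalty if $P$ is.

**Lemma A.1.** *For every $B\in\mathcal B_\delta$, we have $R_\delta(P)\ge\mathbb E\,d_{P^\infty}(B)^2$.*

*Proof.* Let $\Delta_t$ and $L_t$ be the error and the loss at the signal $tB$, for $t\in\mathbb N$. Fix $G$ with $\liminf L_t<\infty$. Pass to a subsequence that attains the liminf and along which $\Delta_t\to\Delta$. Then $Z_t=A^\top(G-A\Delta_t)$ converges to $Z=A^\top(G-A\Delta)$. By (4), for all matrices $M$ and all $u\ge0$,
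$$P(uM)\ge P(tB+\Delta_t)+\langle Z_t,\,uM-tB-\Delta_t\rangle.$$
Divide by $u$, let $u\to\infty$, and then let $t\to\infty$. This gives $P^\infty(M)\ge\langle Z,M\rangle$.

Taking $M=0$ instead, and using convexity, we obtain for $t\ge u>0$
$$\langle Z_t,B+\Delta_t/t\rangle\ge\frac{P(tB+\Delta_t)}t\ge\frac{P(u(B+\Delta_t/t))}u.$$
Let $t\to\infty$, using lower semicontinuity, and then let $u\to\infty$. This gives $\langle Z,B\rangle\ge P^\infty(B)$.

Thus $Z\in\partial P^\infty(B)$, so $\liminf L_t\ge\|A\Delta\|^2\ge d_{P^\infty}(B)^2$. Fatou's lemma finishes the proof. □

The theorem follows by applying the next lemma to $P^\infty$.

**Lemma A.2.** *Under the assumptions of Theorem 3.1, let $P$ be a row–column penalty. Let $r$ be the maximum of $\mathbb E\,d_P(B)$ over the blocks $B=\pm\mathbf 1_S\mathbf 1_T^\top\in\mathcal B_\delta$. Then $r^2\ge c\rho$. For a column penalty, $r^2\ge cK\log J$. When $\delta=1/8$, initial segments $S,T$ suffice.*

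*Proof.* Assume $r<\infty$. For each such block $B$, let $G-D$ be the nearest point in the definition of $d_P(B)$. Then $\|D\|=d_P(B)$ and
$$\langle G-D,A(M-B)\rangle\le P(M)-P(B)\qquad\text{for all }M.\tag{5}$$

*Step 1: every block has a small penalty.* Taking $M=0$ gives
$$P(B)\le\langle G,AB\rangle+\kappa\|B\|\,d_P(B).\tag{6}$$
Taking expectations,
$$P(B)\le\kappa r\|B\|.\tag{7}$$

*Step 2: the perturbations.* Put $x=\sqrt{J/\delta}/K$, so that $\rho=K\log(1+x)\le Kx$. Let
$$m=\lceil\delta K\rceil,\qquad\ell=\lceil1/x\rceil,\qquad q=\lfloor K/(4\ell)\rfloor.$$
Since $1/x\le\sqrt{\delta K}\le\delta K$, we have $\ell\le m\le2\delta K\le K/4$. Hence $q\ge K/(8\ell)$.

For $1\le i\le q$, let $I_i=(2m+(i-1)\ell,\,2m+i\ell]$. Let $T_i$ consist of the $m$ integers preceding $I_i$, and put $T_i'=T_i\cup I_i$ and $T=[1,2m+q\ell]$. The sets $T_i,T_i',T$ are $\delta$-intervals, and $|T_i'|\le4\delta K$.

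Let $h$ range over the powers $1,4,16,\dots$ that are at most $\max(1,x)$, and let $p$ be their number. Since $x\le\sqrt J/2$, we have $h\le J/4$ and $p+1\le\log_2J$. The number $N=pq$ of pairs $(i,h)$ satisfies
$$N\ge\rho/16.\tag{8}$$
Indeed, if $x\le1$ then $\ell\le2/x$, so $q\ge Kx/16$. If $x>1$ then $q\ge K/8$ and $p\ge\frac12\log(1+x)$.

Let $\mathcal A$ be the set of integers in $[J/4,J/2]$, so that $|\mathcal A|\ge J/8$. Write $B_a=\mathbf 1_{[1,a]}\mathbf 1_T^\top$. For $a\in\mathcal A$ define
$$H_{aih}=\mathbf 1_{(a,a+h]}\mathbf 1_{I_i}^\top,\qquad\eta_{aih}=\frac{2\,[P(B_a+H_{aih}/2)-P(B_a)]}{\sqrt{h\ell}}.$$

*Step 3: the perturbations are cheap on average.* Adding $H_{aih}/2$ changes each affected row from 0 to the midpoint of $\mathbf 1_{T_i'}$ and $-\mathbf 1_{T_i}$. It changes each affected column from $\mathbf 1_{[1,a]}$ to the midpoint of $\mathbf 1_{[1,a]}$ and $\mathbf 1_{[1,a+h]}$. By (2) and convexity,
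$$\sqrt{h\ell}\,\eta_{aih}\le\sum_{j=a+1}^{a+h}\big[\phi_j(\mathbf 1_{T_i'})+\phi_j(-\mathbf 1_{T_i})\big]+\sum_{k\in I_i}\big[\psi_k(\mathbf 1_{[1,a+h]})-\psi_k(\mathbf 1_{[1,a]})\big].\tag{9}$$
All terms are finite by (7). We fix $h$ and average over $a$ and $i$.

In the first sum, each $j$ lies in $S_*=[1,\lfloor3J/4\rfloor]$ and occurs for at most $h$ values of $a$. By nonnegativity and (7), the average of this sum over $a$ is at most
$$\frac{8h}J\Big[P(\mathbf 1_{S_*}\mathbf 1_{T_i'}^\top)+P(-\mathbf 1_{S_*}\mathbf 1_{T_i}^\top)\Big]\le32\kappa rh\sqrt{\delta K/J}.$$

For the second sum, let $f(a)=\sum_i\sum_{k\in I_i}\psi_k(\mathbf 1_{[1,a]})$. For $J/4\le a\le3J/4$ we have $0\le f(a)\le P(B_a)\le\kappa r\sqrt{JK}$. The sum $\sum_{a\in\mathcal A}[f(a+h)-f(a)]$ telescopes and leaves at most $h$ positive terms. So the average of the second sum over $a$ and $i$ is at most
$$\frac{h\kappa r\sqrt{JK}}{|\mathcal A|\,q}\le\frac{64\kappa rh\ell}{\sqrt{JK}}.\tag{10}$$

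Now $\ell\le2\delta K\le K\sqrt\delta$, $h/\ell\le x$, and $x\delta K/J=1/(Kx)$. Therefore, for every $h$,
$$\operatorname{avg}_{a,i}\eta_{aih}\le96\kappa r\sqrt{\frac{h\delta K}{\ell J}}\le\frac{96\kappa r}{\sqrt{Kx}}\le\frac{96\kappa r}{\sqrt\rho}.\tag{11}$$

*Step 4: cheap perturbations fit the noise.* Fix $a$. Put $e_{ih}=H_{aih}/\sqrt{h\ell}$ and $\xi_{ih}=\langle G,Ae_{ih}\rangle$. Each $\xi_{ih}$ is a centered Gaussian with standard deviation at least $1/\kappa$. Applying (5) with $B=B_a$ and $M=B_a+H_{aih}/2$ gives
$$\xi_{ih}\le\langle D,Ae_{ih}\rangle+\eta_{aih}.$$

The $e_{ih}$ with different $i$ are orthogonal, and $\langle e_{i,4^u},e_{i,4^v}\rangle=2^{-|u-v|}$. The sum of any subfamily therefore has squared norm at most $3N$. Its columns have at most $p+1\le s$ jumps. Summing over the pairs with $\xi_{ih}>0$, we get
$$\sum_{i,h}(\xi_{ih})_+\le\kappa\sqrt{3N}\,d_P(B_a)+\sum_{i,h}\eta_{aih}\,\mathbb I(\xi_{ih}>0).\tag{12}$$
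The $\eta_{aih}$ are deterministic, and each indicator has mean exactly $1/2$. Take expectations, average over $a$, and use (11):
$$\frac N{\kappa\sqrt{2\pi}}\le\kappa r\sqrt{3N}+\frac{48\kappa rN}{\sqrt\rho}.$$
By (8), this gives $r\ge\sqrt\rho/(140\kappa^2)$.

*Column penalties.* Repeat the argument with $x=\sqrt J/2$, so that $\ell=1$, and with $\rho$ replaced by $K\log(1+x)$. The first sum in (9) vanishes. By (10), the average of $\eta_{aih}$ is at most $64\kappa r\sqrt{h/(JK)}\le64\kappa r/\sqrt{Kx}$. Step 4 then gives $r^2\ge cK\log J$.

*Initial segments.* For $\delta=1/8$, take $T_i=[1,2m+(i-1)\ell]$ and $T_i'=T_i\cup I_i$. All blocks used are now products of initial segments. The bound $|T_i'|\le4\delta K$ becomes $|T_i'|\le8\delta K$, which changes only the constants. □

### Proof of Proposition 3.2

In our units, $t\ge\sqrt\rho$. Let $B=\pm\mathbf 1_S\mathbf 1_T^\top$. The penalty (1) is a nonnegative combination of absolute values of linear forms. Each form that is nonzero at $tB$ has absolute value at least $t$ there. It keeps its sign at $tB+\Delta$ if $\|\Delta\|<t/2$, and in that case $\partial P(tB+\Delta)\subseteq\partial P(B)$. By (4), the loss at $tB$ satisfies
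$$L\ge\min\{d_P(B)^2,\ \rho/4\}.$$

(a) By Lemma A.2, we can choose $B$ so that $d=d_P(B)$ has $\mathbb Ed\ge c\sqrt\rho$. Either $d\equiv\infty$, in which case $L\ge\rho/4$, or $d$ is 1-Lipschitz in $G$. In the second case $\operatorname{Var}d\le1$. Since $\rho\ge1$, Cantelli's inequality bounds $\Pr(d\ge\mathbb Ed/2)$ below by a positive constant. Hence $\mathbb EL\ge c\rho$.

(b) Fix $a\in\mathcal A$. For every tuning of the path penalty,
$$P(B_a+H_{aih})-P(B_a)=\lambda h\ell+2\gamma_1h,\qquad P(B_a)\ge a(\lambda\ell+\gamma_1).$$
By convexity, $\eta_{aih}\le8\sqrt x\,P(B_a)/J$, and the right side is nonnegative. Insert this bound and (6) into (12). Since $\rho\le Kx=\sqrt{8J}$, we obtain
$$\sum_{i,h}(\xi_{ih})_+\le\kappa\Big(\sqrt{3N}+\frac{23N}{\sqrt\rho}\Big)d_P(B_a)+\frac{8N\sqrt x}J\langle G,AB_a\rangle.$$
This holds for all tunings at once. It therefore holds with $d_P(B_a)$ replaced by $d=\inf_{\lambda,\gamma_1,\gamma_2}d_P(B_a)$. Taking expectations gives $\mathbb Ed\ge c\sqrt\rho$. The function $d$ is 1-Lipschitz, and we conclude as in (a). □

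### Proof of Theorem 3.3

A *test system* is an orthonormal basis $(e_v)$ of $\mathbb R^{J\times K}$ together with thresholds $\tau_v\ge0$, such that every column of every $e_v$ has at most three jumps. Its *mass* is $\sum_v\exp(-\tau_v^2)$. We write
$$\Theta(H)=\sum_v\tau_v|\langle H,e_v\rangle|.$$
The first lemma combines the sorting argument of [14] with a concentration step in the manner of [15].

**Lemma A.3.** *Let $\beta\ge1$, and let $\Phi$ be continuous with $\Phi(0)=0$. Suppose that a test system of mass at most $\beta^2$ satisfies $\Theta(H)\le\Phi(H)+\beta\|H\|$ for all $H$. Assume D($s$) with $s\ge C\beta^2$. Then $\frac12\|G-AH\|^2+8\kappa\Phi(H)$ has a minimizer, and any measurable minimizer $\Delta$ satisfies $\mathbb E(\|\Delta\|^2+\|A\Delta\|^2)\le C\beta^2$.*

*Proof.* Put $k=\lfloor s/3\rfloor$. For $C$ large enough, $\sqrt k\ge4(\kappa^2+1)\beta$. Let $\theta$ be the coefficient vector of $H$ in the basis. Sort its entries by decreasing size and group them $k$ at a time, so that $H=H_0+H_1+\cdots$. Then $\sum_{i\ge1}\|H_i\|\le\|\theta\|_1/\sqrt k$, and D($s$) applies to each $H_i$. Hence
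$$\|H\|\le\kappa\|AH\|+(\kappa^2+1)\|\theta\|_1/\sqrt k.$$
At most $e\beta^2$ thresholds are below 1, so $\|\theta\|_1\le\Theta(H)+2\beta\|H\|$. It follows that
$$\|H\|\le2\kappa\|AH\|+\Theta(H)/(2\beta).\tag{13}$$

Each $\xi_v=\langle G,Ae_v\rangle$ has variance at most $\kappa^2$. Put $\zeta^2=\sum_v(|\xi_v|-2\kappa\tau_v)_+^2$. A standard normal $g$ satisfies $\mathbb E(|g|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, so $\mathbb E\zeta^2\le\kappa^2\beta^2$. Moreover,
$$\langle G,AH\rangle\le2\kappa\Theta(H)+\zeta\|H\|.$$
With probability at least $3/4$ we have $\zeta\le2\kappa\beta$. By (13), $G$ then lies in the closed set
$$\Omega=\{F:\ \langle F,AH\rangle\le3\kappa\Theta(H)+4\kappa^2\beta\|AH\|\text{ for all }H\}.$$
Thus $f=20\kappa^2\beta+\operatorname{dist}(G,\Omega)$ satisfies $\mathbb Ef^4\le C\beta^4$.

Let $\Delta$ be any point whose objective value is at most the value at 0. Compare $G$ with its nearest point in $\Omega$ and use (13):
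$$\tfrac12\|A\Delta\|^2\le\langle G,A\Delta\rangle-8\kappa\Theta(\Delta)+8\kappa\beta\|\Delta\|\le f\|A\Delta\|-\kappa\Theta(\Delta).$$
Therefore $\|A\Delta\|\le2f$ and $\Theta(\Delta)\le f^2/2$. By (13), $\|\Delta\|\le4\kappa f+f^2/(4\beta)$. The sublevel set is bounded, so a minimizer exists. The moment bound on $f$ gives the risk bound. □

We now build a test system for the path penalty. For a rectangle $Q$, let $\mathrm{TV}_1(H;Q)$ be the sum of absolute differences of adjacent entries within the rows of $Q$. Let $\mathrm{TV}_2(H;Q)$ be the same sum within the columns. We omit $Q$ when it is the whole matrix, and write $\mathrm{TV}(z;I)$ for a vector $z$ on an interval $I$. The next lemma is an anisotropic form of the familiar comparison between Haar coefficients and variation; see [16].

**Lemma A.4.** *Let $Q$ have $p$ rows and $q$ columns, both powers of two, and put $\omega(p,q)=\log^3(e\min(p,q))$. There is a test system on $Q$ of mass at most 3 such that*
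$$\Theta(H)\le C\sqrt{\omega(p,q)}\,\Big[\sqrt{q/p}\;\mathrm{TV}_1(H;Q)+\sqrt{p/q}\;\mathrm{TV}_2(H;Q)\Big].$$
*Its columns still have at most three jumps after extension by zero.*

*Proof.* Suppose $q\ge p$; the other case is symmetric. Bisect $Q$ recursively. For the first $i_0=2\log_2p$ levels, halve the width and the height alternately. The boxes are then of size $1\times(q/p)$, and we continue by halving the width. Each box that is split gives a Haar vector, the normalized difference of the indicators of its halves. Give the $2^i$ vectors at level $i\ge0$ the threshold $\sqrt{i+1}$, and give the constant vector the threshold 0. The mass is at most $1+\sum_i2^ie^{-i-1}<3$.

When the width of a $p'\times q'$ box is halved, the Haar coefficient is at most $\frac12\sqrt{q'/p'}$ times $\mathrm{TV}_1$ on that box. The symmetric bound holds when the height is halved. Let $\Gamma$ be the bracket in the statement. Each level $i<i_0$ contributes at most $\sqrt{i+1}\,\Gamma$ to $\Theta$. Level $i_0+u$ contributes at most $2^{-u/2}\sqrt{i_0+u+1}\,\Gamma$. The total is at most $C(1+i_0)^{3/2}\Gamma$. □

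The next lemma measures how much of the penalty remains available near a jump. It plays the role of the interpolating matrices in [5].

**Lemma A.5.** *The interval $I=[1,\nu]$ has a partition into intervals $I_l$ with the following properties. Their lengths $w_l$ are powers of two, and each length occurs at most three times. For all $z\in\mathbb R^\nu$, $g>0$ and $u_l\in[0,g]$,*
$$\sum_lu_l\mathrm{TV}(z;I_l)\le g\big[\mathrm{TV}(z;I)-|z_1|-|z_\nu|\big]+C\Big(\frac{g^2}\nu+\sum_l\frac{u_l^2}{w_l}\Big)^{1/2}\|z\|.$$

*Proof.* Let $k\ge0$ be maximal with $2(2^k-1)\le\nu$. Starting from each end, place intervals of lengths $1,2,\dots,2^{k-1}$. The remaining length is below $2^{k+1}$, and we split it by its binary expansion. Every piece of length $w$ then has at least $w-1$ points on each side.

For $0<y<g$, let $w=w(y)$ be the least length of a piece with $u_l>y$. If there is no such piece, put $w=\lceil\nu/2\rceil$. The pieces with $u_l>y$ share no edge with $[1,w]$ or $[\nu-w+1,\nu]$, and these two intervals share no edge with each other. Also $|z_1|\le\mathrm{TV}(z;[1,w])+w^{-1}\sum_{j\le w}|z_j|$, and likewise at the other end. Hence
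$$\sum_{u_l>y}\mathrm{TV}(z;I_l)\le\mathrm{TV}(z;I)-|z_1|-|z_\nu|+\Big\langle|z|,\frac{\mathbf 1_{[1,w]}+\mathbf 1_{[\nu-w+1,\nu]}}w\Big\rangle.$$

Integrate over $y\in(0,g)$. In the last term, the values of $y$ with no such piece contribute at most $Cg\|z\|/\sqrt\nu$. Among the other values, $w(y)=w$ on a set of measure $\mu_w\le\max_{l:w_l=w}u_l$. The unit vectors $2^{-i/2}\mathbf 1_{[1,2^i]}$ have Gram matrix $(2^{-|i-i'|/2})$, whose norm is below 6. These values therefore contribute at most $C(\sum_w\mu_w^2/w)^{1/2}\|z\|$. □

*Completion of the proof.* Put
$$\Lambda=\log^3(eK),\qquad g_1^2=\delta\bar\rho K/J,\qquad g_2^2=\delta\bar\rho J/K,\qquad P_0=g_1\mathrm{TV}_1+g_2\mathrm{TV}_2.$$
Then $g_1g_2=\delta\bar\rho\ge\Lambda$. Fix $B=t\mathbf 1_S\mathbf 1_T^\top\in\mathcal B_\delta$.

*Step 1: tiles.* The sets $S$ and $T$ cut their axes into at most three intervals each. Partition each of these by Lemma A.5, and call the products of the pieces *tiles*. There are at most $C\log(eJ)\log(eK)$ tiles. Denote the height and width of a tile $Q$ by $h_Q$ and $w_Q$.

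Each row of $B$ is constant on each of the at most three label intervals $I$. Adding a vector $z$ to the row increases its variation by at least
$$\sum_I\big[\mathrm{TV}(z;I)-|z_{\min I}|-|z_{\max I}|\big].$$
The same is true for columns. Apply Lemma A.5 to each such interval in every row and column, and then use the Cauchy–Schwarz inequality. For any $u_Q\in[0,g_1]$ and $v_Q\in[0,g_2]$, this gives
$$\sum_Q\big[u_Q\mathrm{TV}_1(H;Q)+v_Q\mathrm{TV}_2(H;Q)\big]\le P_0(B+H)-P_0(B)+C\beta_0\|H\|,\tag{14}$$
where
$$\beta_0^2=\frac{g_1^2J}{\delta K}+\frac{g_2^2K}{\delta J}+\sum_Q\Big(\frac{u_Q^2h_Q}{w_Q}+\frac{v_Q^2w_Q}{h_Q}\Big).$$
The first two terms both equal $\bar\rho$.

*Step 2: boxes.* We cut each $h\times w$ tile into $n_Q=hw/(pq)$ boxes of size $p\times q$, chosen as follows.

- (i) If $\Lambda w/h\le g_1^2$ and $\Lambda h/w\le g_2^2$, take $p=h$ and $q=w$.
- (ii) If $\Lambda w/h>g_1^2$, take $p=h$. Let $q\le w$ be the largest power of two with $\omega(h,q)\,q/h\le g_1^2$, or $q=1$ if there is none.
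- (iii) In the remaining case $\Lambda h/w>g_2^2$. Use (ii) with the two directions exchanged.

Write $\omega_Q=\omega(p,q)$, which is at most $\Lambda$ because $q\le K$. Put
$$u_Q^2=\frac{\omega_Q\,q}{2p}\,\mathbb I(q>1),\qquad v_Q^2=\frac{\omega_Q\,p}{2q}\,\mathbb I(p>1).$$

We check that $u_Q\le g_1$ and $v_Q\le g_2$. Case (i) is immediate, and (iii) is symmetric to (ii). In case (ii), $u_Q\le g_1$ by the choice of $q$. If $q<w$, then maximality gives
$$g_1^2h<2q\,\omega(h,2q).\tag{15}$$
Thus $h/q<2\Lambda/g_1^2$. The same bound holds when $q=w$, by the hypothesis of (ii). Hence $v_Q^2\le\Lambda^2/g_1^2\le g_2^2$.

*Step 3: counting.* We claim that
$$\sum_Qn_Q\omega_Q\le C\bar\rho.\tag{16}$$
A tile that is not cut contributes at most $\Lambda$. A tile cut in case (ii) contributes $w\,\omega(h,q)/q$. Combine (15) first with $\omega(h,\cdot)\le\log^3(eh)$, and then with $\omega(h,q)\le C\sqrt q$. This gives the two bounds
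$$\frac{\omega(h,q)}q\le\frac{2\log^6(eh)}{g_1^2h},\qquad\frac{\omega(h,q)}q\le C\min\{1,(g_1^2h)^{-1/4}\}.$$
Sum over the powers of two $h$, using the first bound if $g_1\ge1$ and the second if $g_1<1$. In both cases the sum is at most $C\log(1+g_1^{-2})$. Each height occurs at most nine times along the feature axis, and the widths along the label axis add up to $K$. Case (iii) is symmetric. Therefore
$$\sum_Qn_Q\omega_Q\le C\big[K\log(1+g_1^{-2})+J\log(1+g_2^{-2})+\log(eJ)\log^4(eK)\big].$$

We bound the three terms, with $x=\sqrt{J/\delta}/K$ as before.

- By (3), $g_1^{-2}=x^2K/\bar\rho\le2\max(x,x^2)\le(1+x)^3-1$. So the first term is at most $3\rho$.
- The second term is at most $K/(\delta\bar\rho)$. If $x\le1$ then $\bar\rho^2\ge J/(4\delta)$, and if $x>1$ then $\bar\rho^2\ge\rho\Lambda/\delta\ge K/(2\delta)$. So this term is at most $4\bar\rho$.
- If $K\le J^{1/4}$ then $\rho\ge cK\log(eJ)$, and otherwise $\rho\ge J^{1/4}/2$. In both cases the third term is at most $C\rho$.

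This proves (16).

*Step 4: conclusion.* Join the test systems of Lemma A.4 over all boxes. By (16), the mass is at most $C\bar\rho$. Both $u_Q^2h_Q/w_Q$ and $v_Q^2w_Q/h_Q$ are at most $n_Q\omega_Q$, so $\beta_0^2\le C\bar\rho$. A box of width 1 has $\mathrm{TV}_1=0$, and a box of height 1 has $\mathrm{TV}_2=0$. Lemma A.4 and (14) therefore give an absolute constant $C_0$ such that
$$\Theta(H)\le C_0\big[P_0(B+H)-P_0(B)\big]+C\sqrt{\bar\rho}\,\|H\|.\tag{17}$$
The test system depends on $S$ and $T$, but not on $t$. By Lemma A.3, the penalty $8\kappa C_0P_0$ has risk at most $C\bar\rho$. In the original units, this is the stated tuning with $C'=16\kappa C_0$. □

### Proof of Corollary 3.4

Since $\delta K\ge1$ and $J\ge K$, (3) gives $\rho\ge\frac12\sqrt{K/\delta}$. Hence
$$\bar\rho/\rho\le1+2\log^3(eK)/\sqrt{\delta K}.$$
This ratio is bounded if $\delta K\ge\log^6(eK)$, and also if $\delta=1/8$. In the latter case $\rho\asymp K\log(1+\sqrt J/K)$. The claims about row–column penalties now follow from Theorems 3.1 and 3.3.

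For column penalties, the lower bound is in Theorem 3.1. For the upper bound, apply Theorem 3.3 with $K=1$ to each column separately. Its design assumption holds because $\bar\rho$ increases with $K$. Each column then has risk at most $C\log J$. □

### Proof of Proposition 3.5

On each axis, form a Haar basis by splitting intervals recursively into two nearly equal parts. An interval indicator has at most two nonzero coefficients per level. In the tensor product basis $(e_v)$, a block $B$ therefore has at most $N_0=C\log(eJ)\log(eK)$ nonzero coefficients.

Put $\tau^2=\log(eJK)$ and $P_0(M)=\tau\sum_v|\langle M,e_v\rangle|$. Use the threshold 0 where $\langle B,e_v\rangle\ne0$, and the threshold $\tau$ elsewhere. This test system has mass at most $N_0+1$, and
$$\Theta(H)\le P_0(B+H)-P_0(B)+\tau\sqrt{N_0}\,\|H\|.$$
By Lemma A.3, the norm $8\kappa P_0$ has risk at most $C\log^2(eJ)\log(eK)$. Applying the case $K=1$ to each column gives the column penalty. □

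### Proof of Theorem 4.1

Put $A=\Sigma^{1/2}$, so that $\kappa^{-1}\|v\|\le\|Av\|\le\kappa\|v\|$ for all $v$. Write $W=\sigma AG$, $\hat U=\sigma\Delta$ and $\tilde P=P/(2\sigma)$. Then $\Delta$ minimizes $\frac12\|G-AH\|^2+\tilde P'(B;H)$.

Every subgradient of $\tilde P'(B;\cdot)$ belongs to $\partial\tilde P(B)$. Hence $\kappa\|\Delta\|\ge\|A\Delta\|\ge d_{\tilde P}(B)$, and Lemma A.2 gives the lower bound.

For the upper bound, take $\tilde P=8\kappa C_0P_0$ from the proof of Theorem 3.3, with $\delta=1/8$. By homogeneity,
$$P_0'(B;H)=\lim_{t\to\infty}\big[P_0(tB+H)-P_0(tB)\big].$$
So (17) holds with $P_0'(B;H)$ in place of the bracket. Lemma A.3, applied to $\Phi=C_0P_0'(B;\cdot)$, gives $\mathbb E\|\Delta\|^2\le C\bar\rho\le CK\log(1+\sqrt J/K)$. □
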